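# Certifying Conditional Treatment Effects with a Trial That Omits the Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

An observational analysis that reproduces a randomized trial is often trusted for subgroups the trial never recorded. This is risky, because subgroup biases can cancel and one of many adjustment sets can match the trial by chance. We ask how large the trial must be for agreement to be a valid certificate. We allow any causal graph, any latent confounding, and any dependence among $p$ binary covariates. Our main assumption is that the case mix at the study site is a random perturbation, of size $\sigma$ per covariate, of an arbitrary source population. We prove that the required trial size does not depend on $p$. First, a quantitative form of adjustment faithfulness holds simultaneously for all sets of at most $k$ covariates. Second, a single predictor can be certified to have bias below $\delta$ on all these sets, with error probability $\alpha$, by a trial of $(\alpha\delta\sigma^k)^{-2-o(1)}$ patients that records only treatment and outcome. This rate is optimal, even among trials that record every covariate. In contrast, testing each adjustment set separately requires a trial that is doubly exponential in $k$.

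## 1 INTRODUCTION

Choosing a treatment $X$ for a patient with covariates $\mathbf Z$ requires the distribution $P(Y|do(X),\mathbf Z)$ of the outcome. Two sources of information are typically available:

1. Observational data $D_o$, with $N_o$ records of a long covariate vector $\mathbf V$, possibly confounded.
2. Experimental data $D_e$, with $N_e$ records of only a few covariates $\mathbf V_b\subseteq\mathbf V$, possibly none.

The Overlap algorithm of Triantafillou, Jabbari and Cooper (2023) links the two. For each candidate $\mathbf Z$, it predicts the trial from $D_o$ by adjusting for $\mathbf Z$. A good prediction counts as evidence that $P(Y|X,\mathbf Z)$ is unbiased. This step rests on *adjustment faithfulness*, the assumption that only valid adjustment sets reproduce the trial exactly. Convergence is proved there when the trial records all of $\mathbf Z$, and the case of omitted covariates is left open.

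A finite trial establishes only approximate agreement, and two scenarios show what can go wrong. In the first, the records overstate the benefit for men and understate it for women, so the average is nearly right. One such cancellation may be unlikely, but there are about $p^k$ ways to stratify on $k$ covariates. In the second, the analyst tries $p^k$ adjustment sets, and a badly biased one happens to match the trial. Both scenarios suggest that the trial must grow with $p$.

We show that it need not, provided the site's case mix is not tuned to the confounding. Our contributions are:

1. We prove quantitative adjustment faithfulness for all sets of size at most $k$ at once, with a threshold independent of $p$ (Theorem 1).
2. We prove that the worst $k$-covariate bias of a fixed predictor is at most nearly linear in its overall bias (Theorem 2). For fixed $k$, $\sigma$ and error probability, certifying every such subgroup analysis has the same exponent in the accuracy as estimating one mean.
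3. We prove that this rate is optimal, and that testing sets one by one is inherently much more expensive (Theorem 4).

Section 2 sets up the model and Section 3 states the results. Section 4 reviews earlier work, and Section 5 gives two examples. All proofs are in Appendix B.

## 2 PRELIMINARIES

A patient record $W$ contains pre-treatment covariates $\mathbf V\in\{-1,1\}^p$, a binary treatment $X$, binary potential outcomes $Y_0,Y_1$, and any latent variables. It also contains an independent fair coin $A$, the patient's assignment in the trial. The law $P$ of $W$ is the *source population* and is otherwise arbitrary. A covariate with several levels can be coded by several bits. We assume positivity: $\kappa\le P(X=1|\mathbf V)\le1-\kappa$ for some $\kappa>0$.

An observational record is $(\mathbf V,X,Y)$ with $Y=Y_X$. A trial record is $(O,Y_A)$, where $O=(A,\mathbf V_b)$ takes $q$ values. For $S\subseteq\{1,\dots,p\}$ we write $\mathbf Z_S=\mathbf V_b\cup\mathbf V_S$.

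Both data sets are independent i.i.d. samples from one *site*, with law
$$P_\theta(dw)\propto e^{\theta\cdot \mathbf v}P(dw),\qquad\theta\in\mathbb R^p .$$
The tilt $\theta$ changes the case mix. It leaves the law of everything else given $\mathbf V$ unchanged, including the confounding.

**Assumption 1 (Random site).** *Fix $\sigma\in(0,1]$. Draw, independently, $t$ uniform on $[\sigma^2,2\sigma^2]$, a patient $W^*\sim P$, and $G\sim N(0,I_p)$. The site has tilt $\theta=t\mathbf V^*+\sqrt t\,G$.*

By Bayes' rule, $P_\theta$ is the law of $W^*$ given $(t,\theta)$. Thus patients are sorted into sites by a very noisy function of their covariates, and the sites average to $P$. We write $\Pr$ for probability over the site and the samples. Appendix A discusses the assumption.

One result also holds for more general tilts. Call a density $f$ on $\mathbb R^p$ *$\sigma$-smooth* if, for all $\theta$, all $S$ and all $0<r\le\sigma/2$,
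$$f(\theta)\le(2/r)^{|S|}\int_{[-r,r]^S}f(\theta+u)\,du. \tag{1}$$
An isotropic Gaussian with variance at least $\sigma^2$ is $\sigma$-smooth: shifting a coordinate by at most $r$ in the direction of its mean lowers the density by a factor less than 2. Mixtures of $\sigma$-smooth densities are $\sigma$-smooth, so the tilt in Assumption 1 is too.

## 3 THE CERTIFY ALGORITHM

We consider two ways to use the trial. One tests every candidate adjustment set, as Overlap does. The other tests a single predictor and then averages it down to any set of interest.

### 3.1 Testing Every Candidate Set

The bias of adjusting for $\mathbf Z_S$ at the site is
$$b_S(x,\mathbf z)=P_\theta(Y_x=1|\mathbf Z_S=\mathbf z)-P_\theta(Y=1|X=x,\mathbf Z_S=\mathbf z).$$
Define
$$\Gamma_S=E_\theta|b_S(A,\mathbf Z_S)|,\qquad d_S=E_\theta\big|E_\theta[b_S(A,\mathbf Z_S)\mid O]\big|.$$
The *conditional bias* $\Gamma_S$ is what matters for personalized decisions. It vanishes for valid adjustment sets. The *discrepancy* $d_S\le\Gamma_S$ is the gap between the adjustment formula and the trial, so it can be estimated.

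**Theorem 1.** *Let $k\ge1$ and $\alpha,\delta\in(0,1)$, and put*
$$\varepsilon=\Big\lceil\frac{(100k)^k}{\alpha\delta\sigma^2\kappa}\Big\rceil^{-c_k},\qquad c_k=(2k+9)(10k)^{2k}.$$
*Under Assumption 1, for every $p$ and every source population,*
$$\Pr\big(\text{some }S\text{ with }|S|\le k\text{ has }d_S\le\varepsilon\text{ and }\Gamma_S\ge\delta\big)\le\alpha .$$

Only covariates outside $\mathbf V_b$ need to count toward $k$. The number of candidate sets does not appear in the threshold. The reason is that, at a typical site, every small set gives almost the same adjustment as one of its subsets from a list of bounded length.

### 3.2 Testing One Predictor for All Sets

Let $m(x,\mathbf v)\in[0,1]$ be any predictor that does not depend on $\theta$. It may be the fully adjusted regression $P(Y=1|x,\mathbf v)$, which is the same at all sites. It may also be a model, correct or not, trained on separate data from the source population.

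We estimate $P_\theta(Y_x=1|\mathbf Z_S)$ by $E_\theta[m(x,\mathbf V)|\mathbf Z_S]$. With $R=Y_A-m(A,\mathbf V)$, the mean absolute error of this estimate, and its worst case over small sets, are
$$B_S(\theta)=E_\theta\big|E_\theta[R\mid O,\mathbf V_S]\big|,\qquad \Delta_k(\theta)=\max_{|S|\le k}B_S(\theta). \tag{2}$$
The trial estimates $\Delta_0$, and we want to bound $\Delta_k$.

**Theorem 2.** *Let $k\ge1$, $0<\delta\le1$, $0<\varepsilon\le e^{-3}$ and $L=\lceil\log(1/\varepsilon)\rceil$. Under Assumption 1, for every $p$, every source population and every $m$,*
$$\Pr(\Delta_0\le\varepsilon,\ \Delta_k\ge\delta)\le\frac{\varepsilon}{\delta\sigma^k}\,e^{30k(\log L)^2}. \tag{3}$$
*If $\theta$ instead has any $\sigma$-smooth density, (3) holds with an extra factor $(\log 3p)^{2k\log L}$.*

For fixed $k$, the exponential factor in (3) is $\varepsilon^{-o(1)}$.

### 3.3 Estimating the Discrepancies

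Define three vectors indexed by the values $o=(x,\mathbf v_b)$ of $O$:
$$y(o)=E_\theta[1_{O=o}Y_x],\quad y_S(o)=E_\theta[1_{O=o}P_\theta(Y=1|X=x,\mathbf Z_S)],\quad y_m(o)=E_\theta[1_{O=o}m(x,\mathbf V)].$$
Then $d_S=\|y-y_S\|_1$ and $\Delta_0=\|y-y_m\|_1$.

**Algorithm 1: Certify**

1. Estimate $y$ by the frequencies $\hat y$ in $D_e$.
2. Estimate $y_S$ for all $|S|\le k$, or $y_m$, by plugging in the empirical law of $D_o$.
3. Certify $S$ if $\|\hat y-\hat y_S\|_1\le\varepsilon/2$. Certify $m$ if $\|\hat y-\hat y_m\|_1\le\varepsilon/2$.

**Corollary 3.** *Let $N_e\ge64(q+\log(1/\alpha))/\varepsilon^2$. Under Assumption 1, each of the following holds with probability at least $1-3\alpha$.*

*(a) Take $\varepsilon$ from Theorem 1 and $N_o\ge64\big(q2^{k+1}+k\log(p+1)+\log(1/\alpha)\big)/(\kappa\varepsilon)^2$. Then every candidate set with $\Gamma_S=0$ is certified, and every certified set has $\Gamma_S<\delta$.*

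*(b) Take $\varepsilon$ so that the right side of (3) is at most $\alpha$, and $N_o\ge N_e$. Then $m$ is certified if $\Delta_0=0$, and $\Delta_k<\delta$ if $m$ is certified. For fixed $k$, as $\alpha\delta\sigma^k\to0$, this requires $N_e=q\,(\alpha\delta\sigma^k)^{-2-o(1)}$.*

The certificate survives any later choice of covariates. Consider a treatment rule based on $\mathbf Z_S$ and a utility with values in $[0,1]$. The rule's expected utility at the site differs from the one predicted by $m$ by at most $2B_S$. So if $\Delta_k<\delta$, maximizing predicted utility over all $|S|\le k$ and all rules loses less than $4\delta$.

### 3.4 Finding the Necessary Trial Size

Let a procedure see $(t,\theta)$, the exact observational distribution at the site, and $N_e$ trial records.

- It is *complete* if, in every population and at every $(t,\theta)$, it certifies each unbiased object with probability at least $3/4$. An unbiased object is a predictor with $\Delta_p=0$ or a candidate set with $\Gamma_S=0$.
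- It is *$(\alpha,\delta)$-sound* if, under Assumption 1, for every $p$ and every source population, it has probability at most $\alpha$ of certifying a predictor with $\Delta_k\ge\delta$, or some set with $\Gamma_S\ge\delta$.

**Theorem 4.** *(a) Let $\delta\le1/4$ and $\alpha<1/32$. Every complete, $(\alpha,\delta)$-sound procedure for predictors has*
$$N_e\ge\big(256\,\alpha\delta(3\sigma)^k\big)^{-2},$$
*even if it is shown all covariates of the trial patients.*

*(b) There is an absolute constant $\alpha_0>0$ such that the following holds for $\sigma=1$, $\kappa=1/4$ and $\mathbf V_b=\emptyset$. Every complete, $(\alpha_0,1/10)$-sound procedure for sets of size at most $k$ has $N_e\ge2^{(3/2)^k}$.*

Part (a) matches Corollary 3(b) in the exponents of $\alpha$, $\delta$ and $\sigma$. When $p$ is unrestricted, recording covariates in the trial cannot improve them. Part (b) shows that the exponent $c_k$ in Theorem 1 must grow at least exponentially with $k$.

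## 4 RELATED WORK

To our knowledge, these are the first dimension-free guarantees for conditional effects on covariates missing from the trial that allow arbitrary mechanisms and arbitrarily dependent covariates. We discuss the causal literature and the sources of our techniques separately.

**Comparing observational analyses with trials.** Triantafillou and Cooper (2021) and Triantafillou et al. (2023) score adjustment sets by how well they predict a trial's margins. That is the idea analyzed here. Dahabreh et al. (2020) discuss such benchmarking in epidemiology. Hussain et al. (2023), De Bartolomeis et al. (2024) and Cui and Yang (2026) assess conditional effects using covariates recorded in the trial. Fawkes et al. (2025) prove that a trial cannot validate pointwise bounds on the bias without further assumptions. Our guarantees differ in using mean absolute error on small covariate sets and in holding with high probability over the site.

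**Faithfulness and random populations.** Exact cancellations have measure zero (Meek, 1995), but approximate ones become very common in large Gaussian networks (Uhler et al., 2013). Theorem 1 shows that this growth does not occur for adjustment faithfulness at a random site. Jeong and Rothenhäusler (2022) model dense random distribution shifts, which reweight small regions of the sample space independently. Our tilt perturbs only the $p$ main effects.

**Smoothed analysis.** The closest mathematical result is Lemma 4 of Kalai and Teng (2008). It treats a bounded function of *independent* bits whose means are perturbed by $\sigma$. The probability that its mean is at most $\varepsilon$ in absolute value, while a Fourier coefficient of degree at most $k$ exceeds $\delta$, is at most $\varepsilon^{1/2}\delta^{-5/2}(2/\sigma)^{2k}$. For fixed $k$ this corresponds to a trial of order $\alpha^{-4}\delta^{-10}\sigma^{-8k}$. Their proof counts large coefficients by Parseval's identity, which is unavailable under general dependence. Theorem 2 removes independence and attains the optimal exponents. Our Lemma 5 adapts their small-ball argument. Chandrasekaran and Klivans (2025) use random tilts to learn juntas under Markov random fields of logarithmic degree.

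**Other tools.** Assumption 1 is the stochastic localization of Eldan (2013) at a random time, in the Bayesian form of El Alaoui and Montanari (2022). Charging bad times to a bounded monotone potential is familiar from the pinning lemma (Montanari, 2008). We also use the exponential mechanism (McSherry and Talwar, 2007), the sunflower lemma (Erdős and Rado, 1960), and a hierarchy of tolerances as in strong regularity (Alon et al., 2000). The choice of degree in the proof of Theorem 2 imitates the central index of Wiman–Valiron theory.

## 5 EXAMPLES

We give two closed-form examples in place of simulations. In both, $\mathbf V_b=\emptyset$.

**One hidden interaction.** Let $\mathbf V$ be uniform and $E[R|A,\mathbf V]=\delta V_1\cdots V_k$. Then $\Delta_k=\delta$ and $\Delta_0=\delta\prod_{j\le k}|\tanh\theta_j|$. Without a tilt the cancellation is exact. At a random site $\Delta_0$ is of order $\delta\sigma^k$ for fixed $k$, which is the scale in (3).

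**Many redundant interactions.** Let $\chi$ be a fair sign. Given $\chi$, let the pairs $(V_{2i-1},V_{2i})$ be independent and uniform subject to having product $\chi$. Let $E[R|A,\mathbf V]=\delta\chi$. All $p/2$ pairs have bias $\delta$, so a union bound over biased sets is useless. However,
$$\Delta_0=\delta\Big|\tanh\sum_i\operatorname{artanh}(\tanh\theta_{2i-1}\tanh\theta_{2i})\Big|,$$
which tends to $\delta$ as $p$ grows. Many disjoint biased sets make the bias visible overall. The proofs extend this observation to every population.

## 6 CONCLUSIONS

At a site with a generic case mix, agreement with a trial certifies conditional effects on covariates the trial omitted, however many there are. The procedure matters: testing one predictor and selecting covariates afterwards is nearly optimal, while testing every adjustment set is far more costly.

The results have limits. They concern discrete variables and small conditioning sets, and our constants are too large for planning a real trial. The best exponent in Theorem 1 is located only between $2^{\Omega(k)}$ and $k^{O(k)}$. We do not know whether the dependence on $p$ can also be removed for independent Gaussian tilts.

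## A ON THE ASSUMPTION OF A RANDOM SITE

An adversary may choose the graph, the mechanisms and the covariate distribution. Any systematic selection into the site, even on latent variables, can be included in $P$. The adversary cannot then choose the tilt. Some such condition is necessary, as the first example of Section 5 shows.

Each coordinate of the tilt is of order $\sigma$, but $P_\theta$ can be far from $P$ in total variation when $p$ is large. Our conclusions concern $P_\theta$, the population from which both data sets come. They bound the joint probability of certification and bias. They are not guarantees for every individual site.

## B PROOFS

For a set chosen in advance, cancellation is unlikely by a polynomial small-ball bound. The difficulty is that the offending set depends on $\theta$. For Theorem 1 we list the relevant sets before the last part of the noise is drawn. For Theorem 2 we select an offending set by a rule that is stable under small changes of $\theta$.

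### B.1 Basic Tools

We use three facts. Write $V^U=\prod_{j\in U}V_j$.

**(F1)** If $u\in[-r,r]^S$ and $|S|r\le1/2$, then
$$\frac{dP_{\theta+u}}{dP_\theta}=\frac1{c(u)}\prod_{j\in S}(1+V_j\tanh u_j),\qquad 0<c(u)\le2 .$$
This density lies in $[1/3,3]$.

**(F2)** Let $G_s$ be a standard Brownian motion in $\mathbb R^p$, independent of $(t,W^*)$. Put $\theta_s=s\mathbf V^*+G_s$, with natural filtration $\mathcal F_s$. The tilt of Assumption 1 is $\theta_t$. The law of $W^*$ given $\mathcal F_s$ is $P_{\theta_s}$, and the increment $\theta_{s+\eta}-\theta_s$ is $\eta\mathbf V^*+\sqrt\eta\,G$ for a fresh Gaussian $G$. Hence $E_{\theta_s}\phi(W)$ is a martingale for bounded $\phi$, and a supremum of such quantities is a submartingale. This applies to $\Delta_\ell$ and to
$$B_S(\theta)=\max_{|g|\le1}E_\theta[R\,g(O,\mathbf V_S)].$$

**(F3)** If $h$ is nondecreasing with values in $[0,1]$ and $t$ is uniform on an interval $I$, then $E[h(t+\eta)-h(t)]\le\eta/|I|$.

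**Lemma 5.** *Define $B_S$ by (2) for any variable $R$ with $|R|\le1$. Let $|S|=\ell\ge1$, $\ell r\le1/2$, $0<\gamma<1$ and $B_S(\theta)>0$. Then*
$$\operatorname{Leb}\{u\in[-r,r]^S:B_\emptyset(\theta+u)\le\varepsilon\}\le\Big(\frac{6r}{1-\gamma}\Big)^{\ell}\Big(\frac{2(2/r)^\ell\varepsilon}{B_S(\theta)}\Big)^{\gamma}.$$

*Proof.* Expand a maximizer for $B_S(\theta)$ as $g=\sum_{U\subseteq S}g_U(O)V^U$, where $|g_U|\le1$. Some $U$ has $|E_\theta[Rg_U(O)V^U]|\ge2^{-\ell}B_S(\theta)$. The multi-affine polynomial
$$Q(z)=E_\theta\Big[Rg_U(O)\prod_{j\in S}(1+rz_jV_j)\Big]$$
therefore has a coefficient of absolute value at least $c_0=(r/2)^\ell B_S(\theta)$. At $z_j=\tanh(u_j)/r\in[-1,1]$, (F1) gives $|Q(z)|\le2B_\emptyset(\theta+u)$.

For $z$ uniform on $[-1,1]$,
$$E|a+a'z|^{-\gamma}\le\tfrac2{1-\gamma}\max(|a|,|a'|)^{-\gamma}.$$
Indeed, if $|a'|\ge|a|/2$, the left side is at most $E|a'z|^{-\gamma}=|a'|^{-\gamma}/(1-\gamma)$. Otherwise $|a+a'z|\ge|a|/2$.

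Write $Q=Q_0+z_jQ_1$, apply this inequality, and continue by induction with whichever of $Q_0,Q_1$ contains the large coefficient. This gives $E|Q|^{-\gamma}\le(2/(1-\gamma))^\ell c_0^{-\gamma}$ on the cube. By Markov's inequality, $\{|Q|\le2\varepsilon\}$ has volume at most $(4/(1-\gamma))^\ell(2\varepsilon/c_0)^\gamma$. Finally, $du_j/dz_j\le4r/3$. □

**Lemma 6.** *Let $T_1,\dots,T_M$ be pairwise disjoint sets of size at most $\ell$. Let $g_i(O,\mathbf V_C,\mathbf V_{T_i})$ take values in a Euclidean unit ball, and let $\bar g$ be their average. For an independent $G\sim N(0,I_p)$, there is a function $\hat g$ of $(O,\mathbf V_C,\eta\mathbf V+\sqrt\eta G)$ with*
$$E[\hat g\mid W]=\bar g,\qquad E[\|\hat g-\bar g\|^2\mid W]\le(1+1/\eta)^\ell/M .$$

*Proof.* Extend $g_i$ multi-affinely in its last argument and evaluate it at $\mathbf V_{T_i}+G_{T_i}/\sqrt\eta$. The result is
$$g_i+\sum_{\emptyset\ne U\subseteq T_i}\eta^{-|U|/2}\,G^U\,\partial_Ug_i .$$
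Each $\partial_Ug_i$ is a signed average of values of $g_i$, so it has norm at most 1. Given $W$, these $M$ estimates are unbiased and independent, each with variance at most $(1+1/\eta)^\ell$. Take their average. □

### B.2 Proof of Theorem 1

**Lemma 7.** *Let $\theta$ have a $\sigma'$-smooth density, $\sigma'\le1$, and fix $C$ with $|C|\le k$. Then*
$$\Pr(d_C\le\varepsilon,\ \Gamma_C\ge\delta)\le24^k\big(6(4k/\sigma')^k\varepsilon/\delta\big)^{1/2}.$$

*Proof.* The case $C=\emptyset$ follows from $d_\emptyset=\Gamma_\emptyset$. Otherwise let $r=\sigma'/(2k)$ and call the event $\mathcal E$. By (1) and Fubini's theorem,
$$\Pr(\mathcal E)\le(2/r)^{|C|}\sup_{\theta'}\operatorname{Leb}\{u\in[-r,r]^C:\theta'+u\in\mathcal E\}.$$
Fix $\theta'$. Tilting coordinates in $C$ does not change the law given $\mathbf Z_C$, so $b_C$ is the same function throughout this box. For $R=b_C(A,\mathbf Z_C)$ we have $B_\emptyset=d_C$ and $B_C=\Gamma_C$ on the box. If the box meets $\mathcal E$, then $\Gamma_C(\theta')\ge\delta/3$ by (F1). Apply Lemma 5 with $\gamma=1/2$. □

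Let $\Lambda\in\mathbb R^8$ be the indicator vector of the value of $(X,Y_0,Y_1)$, and let $\Lambda_S=E_\theta[\Lambda|O,\mathbf V_S]$. Define
$$\Phi_S(\theta)=E_\theta\|\Lambda_S\|^2=\max_gE_\theta\big[2\langle\Lambda,g\rangle-\|g\|^2\big], \tag{4}$$
where $g$ ranges over functions of $(O,\mathbf V_S)$. By (F2), $\Phi_S(\theta_s)$ is a submartingale with values in $[0,1]$.

For nonnegative numbers with positive denominators,
$$\Big|\frac a{a+c}-\frac{a'}{a'+c'}\Big|\le\frac{|a-a'|+|c-c'|}{a+c}. \tag{5}$$
With positivity, this gives $|b_S-b_C|\le(2/\kappa)\|\Lambda_S-\Lambda_C\|_1\le(6/\kappa)\|\Lambda_S-\Lambda_C\|$. Hence, for $C\subseteq S$,
$$\max(|d_S-d_C|,|\Gamma_S-\Gamma_C|)\le E_\theta|b_S-b_C|\le(6/\kappa)\sqrt{\Phi_S-\Phi_C}. \tag{6}$$

**Lemma 8.** *Fix a set $C$, integers $M,K\ge1$, and $0<\eta\le1$. Let $t$ be uniform on an interval $I$ with left endpoint $s_0$, independently of the process in (F2). Cut $I$ into $K$ equal pieces, and let $s'$ be the left endpoint of the piece containing $t$. There is a set $J$ of at most $kM$ indices, determined by $\theta_{s'}$, such that*
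$$E\Big[\max_{|T|\le k,\ T\cap J=\emptyset}\Phi_{C\cup T}(\theta_t)-\Phi_C(\theta_t)\ \Big|\ \mathcal F_{s_0}\Big]\le\frac\eta{|I|}+\frac{(2/\eta)^k}M+\frac MK .$$

*Proof.* Condition on $\mathcal F_{s_0}$ throughout. Let $\Psi(\theta)$ be the maximum of $M^{-1}\sum_i\Phi_{C\cup T_i}(\theta)$ over pairwise disjoint, possibly empty, sets $T_1,\dots,T_M$ of size at most $k$. Then $\Psi(\theta_s)$ is a submartingale in $[0,1]$.

First, take a maximizing family at a time $s$. Apply Lemma 6 to $g_i=\Lambda_{C\cup T_i}$, computed at $\theta_s$, using the increment $\theta_{s+\eta}-\theta_s$. Given $\mathcal F_{s+\eta}$, the estimate $\hat g$ is a function of $(O,\mathbf V_C)$. By (4) and concavity of its objective,
$$E[\Phi_C(\theta_{s+\eta})\mid\mathcal F_s]\ge E_{\theta_s}\big[2\langle\Lambda,\bar g\rangle-\|\bar g\|^2\big]-\frac{(2/\eta)^k}M\ge\Psi(\theta_s)-\frac{(2/\eta)^k}M .$$
By (F3), $E[\Psi(\theta_t)-\Phi_C(\theta_t)]\le\eta/|I|+(2/\eta)^k/M$.

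Next, let $T_1,\dots,T_M$ be a maximizing family at time $s'$, and let $J$ be its union. Put
$$\mathrm{gap}=\Psi(\theta_t)-M^{-1}\textstyle\sum_i\Phi_{C\cup T_i}(\theta_t).$$
Each $\Phi_{C\cup T_i}$ is a submartingale. So, given $t$, the expected gap is at most the increase of $s\mapsto E\Psi(\theta_s)$ across the piece containing $t$. These $K$ increases sum to at most 1, so $E[\mathrm{gap}]\le1/K$.

Finally, let $T$ avoid $J$. Substitute $T$ for the $T_i$ with the smallest value of $\Phi_{C\cup T_i}(\theta_t)$. The new family is admissible, so
$$\Phi_{C\cup T}(\theta_t)\le\min_i\Phi_{C\cup T_i}(\theta_t)+M\,\mathrm{gap}\le\Psi(\theta_t)+M\,\mathrm{gap}.$$
Combining the three bounds proves the lemma. □

*Proof of Theorem 1.* Set
$$n_0=\lceil(100k)^k/(\alpha\delta\sigma^2\kappa)\rceil,\qquad n_{i+1}=n_i^{100k^2},\qquad\tau_i=n_i^{-(2k+9)},$$
so that $\varepsilon=\tau_k$.

For $i=0,\dots,k$ we construct nested intervals $I_i\ni t$, with left endpoints $s_i$, and families $\mathcal C_i$ of sets of size $i$. They satisfy $|I_i|\ge1/n_i$ and $|\mathcal C_i|\le n_i$. Let $\mathcal G_i$ be generated by $I_i$ and the process up to $s_i$. The family $\mathcal C_i$ is $\mathcal G_i$-measurable, and given $\mathcal G_i$ the time $t$ is uniform on $I_i$ and independent of the process.

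Start with $I_0=[\sigma^2,2\sigma^2]$ and $\mathcal C_0=\{\emptyset\}$. At level $i<k$, write $n=n_i$ and $h=n^{4k+26}$. Conditionally on $\mathcal G_i$, apply Lemma 8 to each $C\in\mathcal C_i$ with
$$\eta=2/h,\qquad M=h^{k+1},\qquad K=h^{k+2},$$
obtaining sets $J(C)$. Let $I_{i+1}$ be the piece containing $t$, and let
$$\mathcal C_{i+1}=\{C\cup\{j\}:C\in\mathcal C_i,\ j\in J(C)\setminus C\}.$$
Both size conditions persist, because $nh^{k+2}\le n^{100k^2}$.

We exclude two kinds of bad event at each level.

(i) Let $i<k$. The bound of Lemma 8 is at most $3n^{-(4k+24)}\le\tau_i^2n^{-5}$. By Markov's inequality and a union bound, outside an event of probability $n^{-2}$,
$$\Phi_{C\cup T}-\Phi_C\le(\tau_i/n)^2$$
for all $C\in\mathcal C_i$ and all $T$ of size at most $k$ that avoid $J(C)$.

(ii) Let $i\le k$. We have $t-s_i\ge n^{-4}$ except with probability at most $n^{-3}$. Given $\mathcal G_i$ and such a $t$, the law of $\theta_t$ is a Gaussian mixture that is $n^{-2}$-smooth. By Lemma 7, each $C\in\mathcal C_i$ satisfies both $d_C\le2\tau_i$ and $\Gamma_C\ge\delta/2$ with probability at most
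$$24^k\big(24(4k)^kn^{2k}\tau_i/\delta\big)^{1/2}\le n\,(n^{2k+1}\tau_i)^{1/2}=n^{-3}.$$
So, outside an event of probability $2n^{-2}$, no $C\in\mathcal C_i$ does.

The excluded events have total probability at most $3(k+1)/n_0^2\le\alpha$. Suppose none occurs, and let $|S|\le k$. Take the largest $i$ for which some $C\in\mathcal C_i$ is contained in $S$. Either $S=C$, or $i<k$ and $S\setminus C$ avoids $J(C)$. By (i), (6) and $6/\kappa\le n_i$, both $|d_S-d_C|$ and $|\Gamma_S-\Gamma_C|$ are at most $\tau_i$. If $d_S\le\varepsilon$ and $\Gamma_S\ge\delta$, then $d_C\le2\tau_i$ and $\Gamma_C\ge\delta/2$. This contradicts (ii). □

### B.3 Proof of Theorem 2

Let $\mathcal N_\ell(\theta)$ be the number of sets of size $\ell$ with $B_S\ge\Delta_\ell/4$. The next lemma replaces a union bound over these sets by a cost that depends only on the logarithm of their number.

**Lemma 9.** *Let $\theta$ have a $\sigma$-smooth density $f$. Let $1\le\ell\le p$, $\beta\ge4$, $0<\lambda\le\sigma$, $\tau>0$ and $0<\gamma<1$. Let $\mathcal E$ be the set of $\theta$ with*
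$$\Delta_0\le\varepsilon,\qquad\Delta_\ell\ge\tau,\qquad\Delta_{\ell+i}\le\lambda^{-i}\Delta_\ell\ \ (1\le i\le\ell),\qquad\mathcal N_\ell\le e^{\beta/4}.$$
*Then*
$$\Pr(\mathcal E)\le2e^2\Big(\frac{12}{1-\gamma}\Big)^\ell\Big(\frac{8\varepsilon}\tau\Big(\frac{16\beta\ell}\lambda\Big)^\ell\Big)^\gamma .$$

*Proof.* The sets $S,S'$ below have size $\ell$. Since $B_S$ is monotone in $S$, their maximum is $\Delta_\ell$. Put $a_S=B_S/\Delta_\ell$ and $r=\lambda/(8\beta\ell)$.

*Stability.* Let $\theta\in\mathcal E$ and $u\in[-r,r]^S$. For $|g|\le1$ and $U\subseteq S$,
$$|E_\theta[R\,g(O,\mathbf V_{S'})V^U]|\le\Delta_{\ell+|U|}(\theta)\le\lambda^{-|U|}\Delta_\ell(\theta).$$
Expanding the product in (F1) gives, for every $S'$,
$$|c(u)B_{S'}(\theta+u)-B_{S'}(\theta)|\le\big((1+r/\lambda)^\ell-1\big)\Delta_\ell(\theta)\le\frac{\Delta_\ell(\theta)}{4\beta}.$$
The same bound holds for the maxima over $S'$. Taking ratios,
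$$|a_{S'}(\theta+u)-a_{S'}(\theta)|\le1/\beta\quad\text{for all }S'. \tag{7}$$
Moreover, $a_S(\theta)\ge3/4$ implies $B_S(\theta+u)\ge\tau/4$.

*Selection.* Define two probability vectors over sets,
$$\rho_S\propto e^{\beta(a_S-1)}1\{a_S\ge3/4\},\qquad\pi_S\propto e^{\beta(a_S-1)}1\{a_S\ge1/2\},$$
with $\pi=0$ where $\Delta_\ell=0$. Let $\Sigma\ge1$ be the normalizing sum of $\rho(\theta)$. By (7), every set contributing to $\pi(\theta+u)$ has $a_{S'}(\theta)\ge1/4$. The normalizing sum of $\pi(\theta+u)$ is therefore at most
$$e\big(\Sigma+\mathcal N_\ell(\theta)e^{-\beta/4}\big)\le2e\Sigma .$$
Using (7) again for the numerator,
$$\rho_S(\theta)\le2e^2\,\pi_S(\theta+u)\,1\{B_S(\theta+u)\ge\tau/4\}\qquad(\theta\in\mathcal E,\ u\in[-r,r]^S). \tag{8}$$

*Integration.* Write $\Pr(\mathcal E)=\sum_S\int_{\mathcal E}\rho_Sf$. In the term for $S$, apply (1) on the coordinates in $S$, then (8), and substitute $\theta'=\theta+u$:
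$$\Pr(\mathcal E)\le2e^2\Big(\frac2r\Big)^\ell\sum_S\int f(\theta')\pi_S(\theta')1\{B_S(\theta')\ge\tfrac\tau4\}\operatorname{Leb}\{u\in[-r,r]^S:\Delta_0(\theta'-u)\le\varepsilon\}\,d\theta' .$$
Lemma 5 bounds the Lebesgue measure uniformly, and $\sum_S\pi_S\le1$. This gives the claim. □

**Lemma 10.** *Under Assumption 1, let $L\ge3$, $e^{-L}\le\varepsilon\le\min(\psi,\sigma)$ and $1\le\ell\le L/2$. Then*
$$\Pr\big(\Delta_\ell\ge\psi,\ \Delta_{\ell-1}\le\Delta_\ell/8,\ \mathcal N_\ell>e^{3L^3}\big)\le16\varepsilon/\psi .$$

*Proof.* Put $\eta=\sigma^2\varepsilon\ge e^{-3L}$ and $M=\lceil256\varepsilon^{-2}(1+1/\eta)^\ell\rceil$. Then $M-1\le e^{8L\ell}$, so
$$\ell!(M-1)^\ell\le e^{9L\ell^2}\le e^{3L^3}.$$
The sunflower lemma states that any family of more than $\ell!(M-1)^\ell$ sets of size $\ell$ contains $M$ sets whose pairwise intersections all equal one set $C$.

Suppose the event holds at $\theta_s$. We obtain sets $C\cup T_i$, $i\le M$, with $|C|\le\ell-1$, disjoint $T_i$, and $B_{C\cup T_i}\ge\Delta_\ell/4$. Apply Lemma 6 to the maximizers $g_i$, and clip $\hat g$ to $[-1,1]$. Clipping does not increase its distance from $\bar g$. Given $\mathcal F_{s+\eta}$, the clipped estimate is admissible in the maximum defining $B_C(\theta_{s+\eta})$. Hence
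$$E[\Delta_{\ell-1}(\theta_{s+\eta})\mid\mathcal F_s]\ge\frac{\Delta_\ell(\theta_s)}4-\frac\varepsilon{16}\ge\Delta_{\ell-1}(\theta_s)+\frac\psi{16}.$$
Outside the event, the expected increment is nonnegative by (F2). By (F3), the event has probability at most $(16/\psi)\,\eta/\sigma^2$ at time $t$. □

*Proof of Theorem 2.* We may assume $k\le L$, since otherwise the right side of (3) exceeds 1. Put $\beta=12L^3$ and define $\zeta$ by $2^\zeta=1200\beta L^3$. For $1\le i\le L$ let
$$\lambda_i=\frac\sigma8\Big(\frac iL\Big)^\zeta,\qquad w_i=\lambda_1\cdots\lambda_i,\qquad w_0=1,\qquad\psi=\delta w_k .$$
We claim that
$$\Pr(\Delta_0\le\varepsilon,\ \Delta_k\ge\delta)\le169L\varepsilon/\psi. \tag{9}$$
This is trivial unless $\psi>\varepsilon$, so assume that. Then also $\sigma>\varepsilon$.

For $\theta$ in the event, let $\ell$ be the smallest maximizer of $w_\ell\Delta_\ell$ over $0\le\ell\le L$. The maximum is at least $\psi>\varepsilon$. Thus $\ell\ge1$, and $8^{-\ell}\ge w_\ell>e^{-L}$ gives $\ell\le L/2$. Since the $\lambda_i$ increase, maximality implies
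$$\Delta_\ell\ge\psi/w_\ell,\qquad\Delta_{\ell-1}\le\Delta_\ell/8,\qquad\Delta_{\ell+i}\le\lambda_{\ell+1}^{-i}\Delta_\ell\quad(1\le i\le\ell).$$
In particular $\ell\le p$.

Fix the value of $\ell$. By Lemma 10, the part of the event with $\mathcal N_\ell>e^{\beta/4}$ has probability at most $16\varepsilon/\psi$. For the rest, use Lemma 9 with $\lambda=\lambda_{\ell+1}$, $\tau=\psi/w_\ell$ and $\gamma=1-1/L$. Because $\ell!\le((\ell+1)/2)^\ell$, we have $w_\ell/\lambda_{\ell+1}^\ell\le2^{-\zeta\ell}$. Therefore
$$w_\ell\,(16\beta\ell/\lambda_{\ell+1})^\ell\le(8\beta L2^{-\zeta})^\ell\le(12L)^{-2\ell}.$$
As $\gamma\ge1/2$, this cancels the factor $(12L)^\ell$ in Lemma 9. Using $(\psi/\varepsilon)^{1/L}\le e$, the remaining probability is at most
$$2e^2(8\varepsilon/\psi)^{1-1/L}\le16e^3\varepsilon/\psi\le322\varepsilon/\psi .$$
Summing over at most $L/2$ values of $\ell$ proves (9).

Now $\psi\ge\delta(\sigma/8)^kL^{-\zeta k}$. Since $L\ge3$, we have $2^\zeta=14400L^6\le L^{15}$, so $\zeta\le22\log L$. Also $169L\cdot8^k\le e^{7k(\log L)^2}$. This proves (3).

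For a general $\sigma$-smooth density, take $\beta=4L\log(3p)$. Then $\mathcal N_\ell\le p^\ell\le e^{\beta/4}$ always, and Lemma 10 is not needed. The same proof gives (9), now with $\zeta\le22\log L+2\log\log(3p)$. □

### B.4 Proof of Corollary 3

Consider $N$ i.i.d. vectors in $\mathbb R^{q'}$ with $\ell_1$ norm at most 1. By Cauchy–Schwarz, their mean has expected $\ell_1$ error at most $\sqrt{q'/N}$. By the bounded differences inequality, the error is at most $2\sqrt{(q'+\log(1/\alpha))/N}$ with probability at least $1-\alpha$. Hence $\hat y$ and $\hat y_m$ each have error at most $\varepsilon/4$ with that probability.

For (a), the table of $(\mathbf Z_S,X,Y)$ has at most $q2^{k+1}$ cells, and there are at most $(p+1)^k$ tables. With probability at least $1-\alpha$, all have $\ell_1$ error at most $\kappa\varepsilon/4$. By (5), with any value in $[0,1]$ used for empty cells,
$$\|\hat y_S-y_S\|_1\le\big(1+\tfrac1{2\kappa}\big)\kappa\varepsilon/4\le\varepsilon/4 .$$

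So, with probability at least $1-2\alpha$ at every site, zero discrepancy leads to certification, and certification implies discrepancy at most $\varepsilon$. Apply Theorem 1 or Theorem 2. In (b), for fixed $k$ we may take $\varepsilon=(\alpha\delta\sigma^k)^{1+o(1)}$. □

### B.5 Proof of Theorem 4

**(a)** Write $N=N_e$. Let $\mathbf V$ be uniform on $\{-1,1\}^{kn}$, split into $n$ blocks of size $k$. Let $\chi_j$ be the product over block $j$. Let $X$ and $Y_X$ be fair coins, independent of each other and of $\mathbf V$, and take $m\equiv1/2$.

In population $P^0$, the unobserved outcome $Y_{1-X}$ is another fair coin. In population $P^j$, it is Bernoulli with mean $1/2+2\delta\chi_j$. All these populations have the same observational law and the same law of $(t,\theta)$. At every site, $m$ is unbiased under $P^0$ and has $\Delta_k\ge\delta$ under $P^j$.

Fix $(t,\theta)$, and let $\mu_j=E_\theta\chi_j$, the product of $\tanh\theta_i$ over block $j$. Call the block *quiet* if $|\mu_j|\le\mu:=1/(8\delta\sqrt N)$. Let $n'$ be the number of quiet blocks.

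A trial record, with all covariates, has likelihood ratio $1+2\delta\chi_j(2Y_A-1)$ under $P^j_\theta$ relative to $P^0_\theta$. For $i\ne j$, the product of two such ratios has $P^0_\theta$-mean $1+4\delta^2\mu_i\mu_j$. The uniform mixture of the $N$-record laws over quiet blocks therefore has chi-square divergence from the null at most
$$(1+4\delta^2\mu^2)^N-1+2^N/n'\le e^{1/16}-1+2^N/n' .$$
If $n'\ge2^{N+3}$, this is at most $1/4$, so the total variation distance is at most $1/4$. By completeness, the procedure then certifies $m$ with probability at least $1/2$ under the mixture. Averaging soundness over $j$ gives
$$\alpha\ge\tfrac12\big(\Pr(|\mu_1|\le\mu)-2^{N+3}/n\big).$$

Given $t$, the $\theta_i$ are independent, with $E|\theta_i|\le\sqrt{t+t^2}\le3\sigma$. Their density on $[-\sigma,\sigma]$ is at least $e^{-3/2}/(\sigma\sqrt{4\pi})\ge1/(16\sigma)$. By Markov's inequality, $\prod_{i=2}^k|\theta_i|\le2(3\sigma)^{k-1}$ with probability at least $1/2$. Thus
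$$\Pr(|\mu_1|\le\mu)\ge\tfrac1{16}\min\big(1,\mu/(3\sigma)^k\big).$$
Let $n\to\infty$. Since $\alpha<1/32$, we get $\mu\le32\alpha(3\sigma)^k$, which is the claim.

**(b)** We build rare strata on $k-1$ scales, so that adjusting for one stratum per scale tunes the estimate very finely. Let $a\le1/200$ be a small absolute constant. Put $a_i=a^{(3/2)^{i-1}}$ and $n_i=\lceil a_i^{-3/4}\rceil$.

*The population.* There is a main stratum of weight 1. For each $i<k$ there are $n_i$ rare strata $(i,j)$ of weight $a_i$. Probabilities are proportional to weights. The variables are as follows.

- The covariate $V_{ij}$ equals $1$ exactly on stratum $(i,j)$. A further covariate $V_0$ is an independent fair sign.
- The probability of $X=1$ is $1/2$ in the main stratum and $1/4$ elsewhere.
- $Y_0=0$ always.
- If $X=1$, then $Y_1$ is a fair coin in the main stratum and $0$ elsewhere. If $X=0$, then $Y_1=1\{V_0=1\}$.

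At the site, the rare strata have weights $\omega_{ij}=a_ie^{2\theta_{ij}}$ relative to the main stratum. Let $\Omega$ be their sum, and let $\pi=P_\theta(V_0=1)$.

*The weights cover an interval.* Let $\mathcal H$ be the event that $\Omega\le1/100$ and that, for every $i<k$ and every $g\in[a_i,2a_i]$, some $j$ has $g-\omega_{ij}\in[a_{i+1},2a_{i+1}]$.

The patient $W^*$ is outside the main stratum with probability at most $\sum_in_ia_i\le2\sum_ia_i^{1/4}$. Condition on $t$ and on $W^*$ being in the main stratum. The $\theta_{ij}$ are then i.i.d. $N(-t,t)$, so $E\Omega=\sum_in_ia_i$. Each $e^{2\theta_{ij}}$ has density at least an absolute constant $c>0$ on $[1/2,2]$.

The covering condition holds if, for each $i$, every cell of a grid of mesh $a_{i+1}/2$ inside $[a_i/2,2a_i]$ contains some $\omega_{ij}$. This fails with probability at most
$$\sum_i4a_i^{-1/2}\exp(-c\,a_i^{-1/4}/2).$$
All these sums tend to 0 with $a$, uniformly in $k$. Fix $a$ so that $\Pr(\mathcal H)\ge1/2$. On $\mathcal H$, choosing greedily shows that every $g\in[a,2a]$ is within $2a_k$ of a sum $\omega$ of $k-1$ weights, one from each scale.

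*A biased set matches the trial.* Let $S$ consist of $V_0$ and the indicators of those $k-1$ strata. Arm 0 has no bias. In arm 1, the observational regression is $0$ on the chosen strata and $1/(2+\Omega-\omega)$ elsewhere. The true mean is
$$P_\theta(Y_1=1)=\frac{1/4+(1/2+3\Omega/4)\pi}{1+\Omega}.$$
Subtracting the adjustment formula gives
$$d_S=\tfrac12P_\theta(X=0)\,|\pi-\nu(\omega)|,\qquad\nu(\omega)=\frac{3-4/(2+\Omega-\omega)}{2+3\Omega}.$$
For $\Omega,\omega\in[0,1/100]$ we have $\nu\in[0.4,0.6]$ and $1/3\le|\nu'|\le1$.

Given $t$, the variable $\pi=1/(1+e^{-2\theta_0})$ is independent of the $\theta_{ij}$. Its density on $[0.4,0.6]$ is bounded below by an absolute constant. So there is an absolute $\alpha_1>0$ such that, with probability at least $\alpha_1$, the event $\mathcal H$ holds and $\pi=\nu(g)$ for some $g\in[a,2a]$. The corresponding set $S$ has $d_S\le a_k$.

In a cell with observational regression value $v$, the bias in arm 1 is $P_\theta(X=0|\text{cell})\,(1\{V_0=1\}-v)$. The first factor is at least $1/2$. Averaged over $V_0$, the absolute value of the second is at least $\min(\pi,1-\pi)\ge0.4$. Hence $\Gamma_S\ge1/10$.

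*No procedure can tell.* For such a $\theta$, form a second population by redrawing $Y_1$ for untreated patients with mean $P_\theta(Y=1|X=1,\mathbf Z_S)$. At this $\theta$ it has the same observational law, and $\Gamma_S=0$. The laws of one trial record in the two populations are at total variation distance $d_S\le a_k$.

By completeness in the second population, the procedure certifies $S$ in the first with probability at least $3/4-N_ea_k$. If $N_e\le1/(4a_k)$, it therefore errs with probability at least $\alpha_1/2$. With $\alpha_0=\alpha_1/3$, soundness forces $N_e>1/(4a_k)\ge2^{(3/2)^k}$. □
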